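# R-QUADRATIC CONVERGENCE OF A MODIFIED NEWTON METHOD AT GENERIC SINGULAR SOLUTIONS OF CORANK ONE OR RANK ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified Newton scheme of Huang and Abduwali in its exact two-Jacobian form, where the second Jacobian is evaluated at the Newton point. Let $F$ be of class $C^4$ near a solution of $F(x)=0$ in $\mathbb R^n$ at which the Jacobian has rank $n-1$ or rank zero. For almost every value of the second and third derivatives at the solution, we prove that the scheme converges with R-order exactly two from a set of starting points of density one. It needs no step length, safeguard or rank decision, although the directions of the errors may move chaotically. An exceptional set of derivatives cannot be avoided: for quadratic systems the scheme is an extrapolated Newton method, and its R-order can be one.

AMS Mathematics Subject Classification: 65H10, 37N30.

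Key words and phrases: Modified Newton method, Singular solution, Order of convergence, Volume estimate.

## 1. Introduction

Let $x^*\in\mathbb R^n$, $n\ge2$, be a solution of the square system

$$F(x)=0, \tag{1.1}$$

where $F$ is of class $C^4$ near $x^*$. The solution is called singular if $F'(x^*)$ is not invertible. This happens, for example, at turning points of solution branches. The standard iteration for (1.1) is the following.

**Algorithm 1.1: Newton method**

1. Choose $x_0$.
2. For $k=0,1,\dots$, set $x_{k+1}=N(x_k):=x_k-F'(x_k)^{-1}F(x_k)$.

Huang and Abduwali [7, formula (2.7)] proposed to keep the residual at $x_k$ and to move the Jacobian to the Newton point.

**Algorithm 1.2: Modified Newton method**

1. Choose $x_0$.
2. For $k=0,1,\dots$, set $\hat x_k=N(x_k)$ and

$$x_{k+1}=T(x_k):=x_k-F'(\hat x_k)^{-1}F(x_k). \tag{1.2}$$

**Remark 1.1.** The theorems of [7] concern a cheaper, inexact variant with $\hat x_0=x_0$ and $\hat x_k=x_k-F'(\hat x_{k-1})^{-1}F(x_k)$, and they assume invertible Jacobians. Our results are about (1.2) and do not extend to that variant. Indeed, for $F(x)=x^2$ and exact solves, its ratios $q_k=x_{k+1}/x_k$ satisfy $q_0=\frac12$ and $q_{k+1}=1-1/(2-2q_k+2q_k^2)$, so they stay in $[\frac13,\frac12]$.

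At a nonsingular solution both algorithms have order two, so the second Jacobian in (1.2) does not raise the order. We ask what it does at a singular solution. There, under a second-order regularity condition, the Newton method converges linearly with ratio $\frac12$ from a starlike domain of density one [4, 13]. The main known remedies are the following.

1. Decker, Keller and Kelley [2] and Griewank [5] combine ordinary and lengthened Newton steps. Superlinear convergence is obtained for cycles of three steps under a condition on the third derivative.
2. Kelley and Suresh [10] and Kelley [9] use a step length slightly below two. For a one-dimensional null space they obtain orders between one and two.
3. Bordering and deflation methods [5, 11, 12] converge quadratically. They require the rank of $F'(x^*)$ and second-derivative information.
4. Dallas and Pollock [1] prove local convergence of a safeguarded Newton–Anderson method for a one-dimensional null space.

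In this paper we show that (1.2), without any change, restores the order two. Suppose that $F'(x^*)$ has rank $n-1$ or $0$; for $n=2$ these are all the singular cases. For almost every pair $(F''(x^*),F'''(x^*))$ and every $\delta\in(0,1)$, the starting points for which the iterates are defined and satisfy

$$|x_0-x^*|^{(1+\delta)2^k}\le |x_k-x^*|\le |x_0-x^*|^{(1-\delta)2^k},\qquad k=0,1,\dots, \tag{1.3}$$

form a set of density one at $x^*$ (Theorem 3.6). Each step uses one residual and two Jacobians, against three of each for the cycles in item 1. To our knowledge, (1.2) has not been analysed at singular solutions of systems before.

The proofs in items 1, 2 and 4 keep the iterates in a region where the inverse Jacobian is controlled. For (1.2), the leading part of the iteration can act on directions as the angle-doubling map, which spreads every open cone over the singular directions. We therefore estimate the volume of the starting points whose orbits come too close to these directions. Controlling such sets by the Jacobians of the iterates is an idea from complex dynamics; see Favre and Jonsson [3]. The difficulty here is that the logarithmic loss of volume may double at each step, exactly as the logarithm of the error does. We handle this borderline case by estimating the loss of volume and the error constant together.

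Section 2 expands one step of (1.2) at a singular solution. Section 3 contains the convergence theorems. Section 4 treats a chaotic example and quadratic systems, and Section 5 lists what remains open.

## 2. The modified Newton step at a singular solution

We write $|\cdot|$ for the Euclidean norm and $S$ for the unit sphere. The letter $c$ denotes positive constants that may change from line to line.

The iteration (1.2) is invariant under invertible linear changes of the equations and affine changes of the unknowns. Let $m$ be the rank of $F'(x^*)$. We may thus assume that $x^*=0$, that $x=(u,v)\in\mathbb R^m\times\mathbb R^{n-m}$, and that

$$F(x)=\big(u+Q(x)+O(|x|^3),\ B(x)+C(x)+O(|x|^4)\big). \tag{2.1}$$

Here $Q$ and $B$ are homogeneous quadratic maps and $C$ is a homogeneous cubic map. The associated symmetric multilinear maps are denoted by the same letters. Let $M(x)$ be the restriction of $B(x,\cdot)$ to the null space $K=\{u=0\}$, and put $G(x)=(u,B(x))$. Then $G'(x)$ is invertible exactly when $M(x)$ is. In that case we define $w=w(x)\in K$ by

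$$2B(x,w)=B(x).$$

**Definition 2.1.** The solution is a *regular singularity* if $\det M$ does not vanish identically on $K$ (compare [4]). A vector $x$ is *admissible* if $M(x)$ and $M(w(x))$ are invertible.

Assume that the singularity is regular. The admissible vectors are those at which the homogeneous polynomial

$$p_0(x)=\det M(x)\cdot\det M\big(\operatorname{adj}M(x)\,B(x)\big)$$

does not vanish. This polynomial is nonzero, because $w(x)=x/2$ on $K$. For admissible $x$ put

$$\Psi(x)=G'(w)^{-1}\big(Q(x,2w-x),\ C(x-w)+C(w)\big). \tag{2.2}$$

The map $\Psi$ is rational and homogeneous of degree two.

Let $p$ be any nonzero homogeneous polynomial divisible by $p_0$, scaled so that $\Delta(x):=|p(x/|x|)|\le\frac12$. We write $O^*(y)$ for a quantity bounded in norm by $y\,\Delta(x)^{-c}$.

**Lemma 2.1.** *There is a constant $c$ such that, for $0<|x|\le\Delta(x)^c$, the step $T(x)$ is defined and*

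$$N(x)=w(x)+O^*(|x|^2),\quad T(x)=\Psi(x)+O^*(|x|^3),\quad T'(x)=\Psi'(x)+O^*(|x|^2).$$

*Proof.* Put $\rho=|x|$ and

$$F_\rho(\xi)=\operatorname{diag}(\rho^{-1}I_m,\rho^{-2}I_{n-m})F(\rho\xi),\qquad P_\rho=G+\rho\,(Q,C).$$

By invariance, $T(\rho\xi)=\rho T_{F_\rho}(\xi)$, and likewise for $N$.

We first treat $P_\rho$. Its Newton point $y$ at $\xi$ solves $P_\rho'(\xi)y=P_\rho'(\xi)\xi-P_\rho(\xi)$. The second block of this equation is

$$2B(\xi,y)+3\rho C(\xi,\xi,y)=B(\xi)+2\rho C(\xi).$$

Since $B(y,\xi)=B(\xi,y)$, it follows that

$$P_\rho'(y)\,T_{P_\rho}(\xi)=P_\rho'(y)\xi-P_\rho(\xi)=\rho\big(Q(\xi,2y-\xi),\ C(\xi-y)+C(y)\big). \tag{2.3}$$

At $\xi=x/\rho$, Cramer's rule shows that $G'(\xi)^{-1}$, $w(\xi)$ and $G'(w(\xi))^{-1}$ are $O^*(1)$. Let $\rho\le\Delta^c$ with $c$ large. By the Banach perturbation lemma, $P_\rho'(\xi)^{-1}=O^*(1)$, and $y$ and its derivative in $\xi$ differ from $w$ and $w'$ by $O^*(\rho)$. The same lemma then gives $P_\rho'(y)^{-1}=O^*(1)$. Hence (2.3) yields $T_{P_\rho}=\rho\Psi+O^*(\rho^2)$ at $\xi$, and the same holds for the first derivatives.

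By Taylor's theorem, $F_\rho-P_\rho$ and its first two derivatives are $O^*(\rho^2)$ at points of norm $O^*(1)$. The maps $N,T,N',T'$ involve only derivatives up to order two and the two inverses just estimated. Replacing $P_\rho$ by $F_\rho$ therefore changes them by $O^*(\rho^2)$. Scaling back completes the proof. □

Thus one step from an admissible direction squares the error, whatever the rank. However, the new direction is essentially that of $\Psi(x)$, and it need not be admissible.

## 3. Convergence analysis of the modified Newton method

Up to Theorem 3.6 we assume that $m=n-1$ or $m=0$. We use the weight

$$\phi(x)=|u|^{2-n}|x|^{-2}\quad(m=n-1),\qquad \phi(x)=|x|^{-n}\quad(m=0).$$

Put $d\mu=\phi\,dx$ on $\mathbb R^n$ and $d\nu=\phi\,dS$ on $S$. Then $\phi\ge|x|^{-n}$ and $d\mu=d\nu\,d\log|x|$.

A sufficiently small negative power of the modulus of a nonzero homogeneous polynomial is integrable on $S$. Since $\phi\in L^q(S)$ for some $q>1$, Hölder's inequality shows that the same is true for the measure $\nu$.

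Define

$$J(x)=|\det\Psi'(x)|\,\frac{\phi(\Psi(x))}{\phi(x)},\qquad h(x)=\Big|\log\frac{|\Psi(x)|}{|x|^2}\Big|,\qquad W=\frac{e^{\varepsilon h}}{J}.$$

These functions are homogeneous of degree zero. The first is the Jacobian of $\Psi$ with respect to $\mu$, and the second measures the error constant of one step. We set $W=\infty$ where $\det\Psi'=0$.

**Definition 3.1.** Let $\theta_k=(1+2^{-k})^{-1}$. A regular singularity satisfies the *integrability condition* if there are $\varepsilon,c>0$ such that

$$\int_S W^{\theta_k}\,d\nu\le c^{k+1},\qquad k=0,1,\dots. \tag{3.1}$$

To verify (3.1) for almost all coefficients, we choose them at random and prove

$$\mathbb E\int_S W^\theta\,d\nu\le c(1-\theta)^{-n},\qquad \tfrac12\le\theta<1. \tag{3.2}$$

Since $1-\theta_k\ge2^{-k-1}$, the series $\sum_k4^{-nk}\int_S W^{\theta_k}d\nu$ then has finite expectation. So (3.1) holds almost surely.

The first lemma is a standard small-ball estimate.

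**Lemma 3.1.** *Let $a_1,\dots,a_n$ be independent and uniformly distributed in fixed Euclidean balls. For every nonzero $n$-linear form $\mathcal P$ and $\frac12\le\theta<1$,*

$$\mathbb E|\mathcal P(a_1,\dots,a_n)|^{-\theta}\le c(1-\theta)^{-n}\|\mathcal P\|^{-\theta}.$$

*Proof.* Let $\pi_i$ be the norm of the form that remains after $a_1,\dots,a_i$ are inserted. Given $a_1,\dots,a_{i-1}$, there is a linear form $\ell$ of norm $\pi_{i-1}$ with $\pi_i\ge|\ell(a_i)|$. The one-dimensional marginals of $a_i$ have bounded densities. Hence the conditional expectation of $\pi_i^{-\theta}$ is at most $c(1-\theta)^{-1}\pi_{i-1}^{-\theta}$. Apply this for $i=n,\dots,1$. □

If $m=n-1$, regularity means that the coefficient of $v^2$ in $B$ is nonzero. After completing the square and scaling the last equation, we have

$$B(x)=v^2+b(u) \tag{3.3}$$

for a quadratic form $b$.

**Lemma 3.2.** *Let $m=n-1$ and let $B$ be given by (3.3), with $b$ arbitrary. Then (3.1) holds for almost every $(Q,C)$.*

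*Proof.* Put

$$\bar v=-\frac{b(u)}v,\quad t=v+\bar v,\quad d=v-\bar v,\quad \kappa=\frac{\bar v}{v},\quad R=\max\{|u|,|v|,|\bar v|\}.$$

Then $w=(0,d/2)$ and $G'(w)=\operatorname{diag}(I,d)$. So $\Psi=(\Psi_1,\Psi_2)$ is given by

$$\Psi_1=-Q\big((u,v),(u,\bar v)\big),\qquad \Psi_2=\frac{C\big((u,t/2)\big)+C\big((0,d/2)\big)}{d}. \tag{3.4}$$

Let the $n-1$ components of $Q$ and the form $C$ be independent and uniformly distributed in balls of an arbitrary fixed radius. Fix $x\in S$ with $u,v,d\ne0$. By (3.4), $\det\Psi'(x)$ is an $n$-linear form $\mathcal P_x$ in these $n$ vectors.

*Step 1: an upper bound for $W$.* Since $|v\bar v|\le c|u|^2$, we have $|\Psi_1|\le c|u|R$. The numerator of $\Psi_2$ is a multiple of $t^3+d^3=2v(v^2+3\bar v^2)$ plus $O(|u|R^2)$. Hence $|\Psi|\le c\Lambda$, where $\Lambda=R^2/|d|\ge R/2\ge\frac13$. For $0<\varepsilon\le1$ this gives

$$W=\frac{e^{\varepsilon h}|\Psi|^2}{|\det\Psi'|}\Big(\frac{|\Psi_1|}{|u|}\Big)^{n-2}\le\frac{c\,\Lambda^\varepsilon R^{n+2}}{d^2\,|\det\Psi'|}. \tag{3.5}$$

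*Step 2: a lower bound for $\|\mathcal P_x\|$.* We claim that

$$\|\mathcal P_x\|\ge\frac{\chi R^{n+2}}{c\,d^2},\qquad \chi=\min\Big\{1,\ \max\Big\{\frac{|t|}{|v|},\frac{|\bar v|}{|u|}\Big\}\Big\}. \tag{3.6}$$

Let $c_0$ be a large constant depending on $b$.

Suppose first that $R\le c_0|u|$. Choose a linear form $\ell$ of norm one with $\ell(u)=|u|$ at the given point, and take $Q=-\ell(u)u$. Then $\det\Psi'=2|u|^{n-1}\partial_v\Psi_2$. The choices $C=\ell^3$ and $C=2\ell^2v$ give $\Psi_2=\ell^3/d$ and $\Psi_2=\ell^2t/d$. Since $\partial_vt=d/v$ and $\partial_vd=t/v$, the corresponding values of $|\det\Psi'|$ are

$$\frac{2|u|^{n+2}}{d^2}\,\frac{|t|}{|v|}\qquad\text{and}\qquad\frac{8|u|^{n+2}}{d^2}\,\frac{|\bar v|}{|u|}.$$

This proves (3.6) in the first case.

Suppose now that $R>c_0|u|$. Then $\max\{|v|,|\bar v|\}=R$ and $|v\bar v|\le cR^2/c_0^2$. So $|\kappa|$ is either very small or very large, and $|t|,|d|\ge R/2$. Take $Q=-2vu$ and $C=4v^3$. Then

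$$\Psi=tZ,\qquad Z=(u,vg(\kappa)),\qquad g(\kappa)=\frac{1+3\kappa^2}{1-\kappa^2}.$$

Both $t$ and $Z$ are homogeneous of degree one. Euler's identity gives $\Psi'=Z'(tI+x\,\nabla t^{\mathsf T})$, and the last factor has determinant $2t^n$. As $v\,\partial_v\kappa=-2\kappa$,

$$\det\Psi'=2t^n\big(g-2\kappa g'\big)=2t^n\,\frac{1-14\kappa^2-3\kappa^4}{(1-\kappa^2)^2}.$$

The fraction tends to $1$ as $\kappa\to0$ and to $-3$ as $|\kappa|\to\infty$. Thus (3.6) holds if $c_0$ is large enough.

*Step 3: integration.* By (3.5), (3.6) and Lemma 3.1,

$$\mathbb E\,W(x)^\theta\le c(1-\theta)^{-n}\Lambda^\varepsilon/\chi .$$

Write $u=\sigma\cos\vartheta$ and $v=\sin\vartheta$, with $|\sigma|=1$ and $|\vartheta|<\pi/2$, and let $\tau=\tan\vartheta$. Then $d\nu=d\sigma\,d\vartheta\le d\sigma\,d\tau$ and $\kappa=-b(\sigma)/\tau^2$.

If $\chi<s\le\frac12$, then $|1+\kappa|<s$ and $|\kappa\tau|<s$. It follows that $b(\sigma)>0$, $|\tau|<2s$ and

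$$\big||\tau|-\sqrt{b(\sigma)}\big|\le|\tau|\,|1+\kappa|<2s^2.$$

Therefore $\nu\{\chi<s\}\le cs^2$, and $1/\chi\in L^{3/2}(\nu)$. Moreover, $\Lambda\le c/|vB(x)|$ on $S$, so $\Lambda^\varepsilon\in L^3(\nu)$ for small $\varepsilon$. Hölder's inequality gives (3.2). □

**Lemma 3.3.** *Let $m=0$ and $C\ne0$. Then (3.1) holds for almost every $B$.*

*Proof.* Here $w=x/2$ and $\Psi(x)=\frac14M(x)^{-1}C(x)$. Let the components $B_i$ be independent symmetric matrices whose entries on and above the diagonal are independent centred Gaussians, of variance two on the diagonal and one elsewhere. This law is the same in every orthonormal basis, and the singularity is almost surely regular.

Fix $x\in S$ with $C(x)\ne0$ and an orthonormal basis with $e_1=x$. Write $M=M(x)$ and $z=\Psi(x)$, and let $z^\perp$ be the component of $z$ orthogonal to $x$. Differentiating $B(x,\Psi(x))=\frac14C(x)$ gives

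$$Z:=M\Psi'(x)=\tfrac14C'(x)-B(z,\cdot),\qquad Ze_1=2Mz.$$

Condition on $M$, which determines $z$. The restrictions of the $B_i$ to $x^\perp$ are independent of $M$. So the rows of the last $n-1$ columns of $Z$ are independent Gaussian vectors with covariance $|z^\perp|^2I+z^\perp(z^\perp)^{\mathsf T}$. In law, these columns form a matrix $|z^\perp|\Gamma+\Gamma_1$, where $\Gamma$ has independent standard Gaussian entries and is independent of $\Gamma_1$.

Now $|\det Z|$ is the product of the distances of the columns from the span of the preceding ones. Given $\Gamma_1$ and the preceding columns, each of the last $n-1$ distances is at least the modulus of a Gaussian variable of variance $|z^\perp|^2$. Hence

$$\mathbb E\big[|\det Z|^{-\theta}\mid M\big]\le c(1-\theta)^{1-n}\big(|Mz|\,|z^\perp|^{n-1}\big)^{-\theta}.$$

We have $J=|\det Z|/(|\det M|\,|z|^n)$ and $|Mz|\ge|z|\,|\det M|/\|M\|^{n-1}$. Therefore

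$$\mathbb E\,W^\theta\le c(1-\theta)^{1-n}\,\mathbb E\Big[(1+\|M\|)^{n-1}\big(|z|^\varepsilon+|z|^{-\varepsilon}\big)\Big(\frac{|z|}{|z^\perp|}\Big)^{\theta(n-1)}\Big]. \tag{3.7}$$

The density of $M$ is at most a constant times that of a matrix with independent centred Gaussian entries of variance two. So we may use the latter law on the right of (3.7). It is invariant under right multiplication by orthogonal matrices. Consequently $z/|z|$ is uniform on $S$ and independent of $(\|M\|,|z|)$. The last factor in (3.7) then has expectation

$$c\int_0^\pi(\sin\vartheta)^{n-2-\theta(n-1)}d\vartheta\le\frac c{1-\theta}.$$

Finally, $|z|^{-1}\le4\|M\|/|C(x)|$ and $|z|\le c\|M\|^{n-1}/|\det M|$. The column argument above also shows that $\mathbb E|\det M|^{-1/2}<\infty$. For $\varepsilon\le\frac14$, the Cauchy–Schwarz inequality now gives

$$\mathbb E\,W(x)^\theta\le c(1-\theta)^{-n}|C(x)|^{-\varepsilon}.$$

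For small $\varepsilon$ this is integrable on $S$, which proves (3.2). □

We next pass from $\Psi$ to $T$. Assume (3.1), so that $\det\Psi'\not\equiv0$. Choose the polynomial $p$ of Section 2 to be divisible also by the numerators of $\det\Psi'$, of $|\Psi|^2$ and, if $m=n-1$, of $|\Psi_1|^2$.

**Lemma 3.4.** *There are $\beta>0$ and an integer $D$ such that $T$ is defined on $\Omega=\{x\ne0:|x|^\beta<\Delta(x)\}$ and has the following properties there.*

(a) $\frac12|\Psi(x)|\le|T(x)|\le2|\Psi(x)|$ *and* $|x|^3\le|T(x)|\le|x|$.

(b) $|\det T'(x)|\,\phi(T(x))\ge\frac12J(x)\phi(x)$.

(c) *Every point has at most $D$ preimages in $\Omega$.*

*Proof.* Take $\beta$ so small that each of the finitely many factors $\Delta^{-c}$ used below is at most $|x|^{-1/10}$ on $\Omega$. Points of $\Omega$ satisfy $|x|<2^{-1/\beta}$, so they are as small as we wish.

By the choice of $p$, we have $\Psi'(x)^{-1}=O^*(|x|^{-1})$ and $|\Psi(x)|^{-1}=O^*(|x|^{-2})$. If $m=n-1$, the last bound also holds for $\Psi_1$. Hence (a) and (b) follow from Lemma 2.1.

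For (c), let $U_x$ be the ball of radius $|x|^{3/2}$ about $x\in\Omega$. On $U_x$ we have $\Delta\ge\Delta(x)/2$ and $\Psi''=O^*(1)$. Thus $\Psi'(x)^{-1}\Psi'$ and $\Psi'(x)^{-1}T'$ are both $I+O^*(|x|^{1/2})$ on $U_x$. In particular, $T$ is injective on $U_x$. The contraction principle also gives a point $\tilde x$ with

$$\Psi(\tilde x)=T(x),\qquad \det\Psi'(\tilde x)\ne0,\qquad |\tilde x-x|=O^*(|x|^2)\le\tfrac13|x|^{3/2}.$$

If two preimages of the same point $y$ give the same $\tilde x$, then the one of smaller norm lies in the ball of the other, so they coincide. After clearing denominators, the points $\tilde x$ are nonsingular solutions of a polynomial system whose degrees are bounded independently of $y$. Bézout's theorem bounds their number. □

**Theorem 3.5.** *Let $F$ be of class $C^4$ and let $x^*$ be a regular singularity with $m=n-1$ or $m=0$ that satisfies (3.1). For every $\delta\in(0,1)$ there is $\gamma>0$ with the following property. As $\rho\to0$, for all $x_0$ in the ball $|x_0-x^*|\le\rho$ outside a set of relative volume $O(\rho^\gamma)$, Algorithm 1.2 is defined for all $k$ and satisfies (1.3).*

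*Proof.* A linear change of unknowns alters norms by bounded factors, and these are absorbed by a change of $\delta$. So we work in the coordinates above. Choose $\gamma_0>0$ with $\Delta^{-\gamma_0}\in L^1(\nu)$, and put

$$g_k=W^{\theta_k}+\Delta^{-\gamma_0},\qquad \lambda=\alpha\log(1/\rho).$$

The small number $\alpha>0$ will be fixed below.

Firstly, we define the exceptional set. Let $V_0=\{\rho/2<|x_0|\le\rho\}$, and let $V_k$ consist of the $x_0\in V_0$ with $x_0,\dots,x_{k-1}\in\Omega$. On $V_k$ put

$$L_k=-\sum_{i<k}\log J(x_i).$$

By Lemma 3.4, the map $x_0\mapsto x_k$ is at most $D^k$-to-one on $V_k$, and its Jacobian with respect to $\mu$ is at least $2^{-k}e^{-L_k}$. Its image lies in the shell $(\rho/2)^{3^k}\le|x|\le\rho$. The area formula and (3.1) give

$$\int_{V_k}g_k(x_k)e^{-L_k}\,d\mu(x_0)\le(6D)^k\log(2/\rho)\int_Sg_k\,d\nu\le c_1^{k+1}\log(2/\rho),$$

where $c_1\ge1$ is independent of $k$ and $\rho$.

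Put $a=\log(2c_1)$ and $Y_k=L_k+\lambda+ak$. By Markov's inequality,

$$\mu\{x_0\in V_k:\ g_k(x_k)>e^{Y_k}\}\le c_12^{-k}\rho^\alpha\log(2/\rho).$$

Let $X$ be the union of these sets over $k\ge0$. Since $\phi\ge\rho^{-n}$ on $V_0$,

$$\operatorname{vol}X\le2c_1\rho^{n+\alpha}\log(2/\rho). \tag{3.8}$$

Secondly, we prove by induction that every $x_0\in V_0\setminus X$ lies in all the sets $V_k$. Suppose that $x_0\in V_k\setminus X$. For $i\le k$ we have

$$\log W(x_i)\le(1+2^{-i})Y_i,\qquad 0<\gamma_0\log\frac1{\Delta(x_i)}\le Y_i. \tag{3.9}$$

Since $-\log J=\log W-\varepsilon h$, it follows that

$$Y_{i+1}\le(2+2^{-i})Y_i+a-\varepsilon h(x_i),\qquad i<k.$$

Let $\Pi_k=\prod_{i<k}(2+2^{-i})$, so that $2^k\le\Pi_k\le3\cdot2^k$. Divide the last inequality by $\Pi_{i+1}$ and sum over $i$. As $Y_0=\lambda$, we obtain

$$\frac{Y_k}{\Pi_k}+\varepsilon\sum_{i<k}\frac{h(x_i)}{\Pi_{i+1}}\le\lambda+a. \tag{3.10}$$

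Both terms on the left are nonnegative, so each is at most $\lambda+a$.

Fix $\alpha$ with $4\alpha<\min\{\varepsilon\delta,\ \beta\gamma_0(1-\delta)\}$, and let $\rho$ be small. Lemma 3.4(a) gives $\big|\log|x_{i+1}|-2\log|x_i|\big|\le h(x_i)+1$. Hence, by (3.10),

$$\big|2^{-k}\log|x_k|-\log|x_0|\big|\le1+\frac{3(\lambda+a)}\varepsilon\le\delta\log\frac1{|x_0|}.$$

This is (1.3) for the index $k$. Next, (3.9) and (3.10) give

$$\log\frac1{\Delta(x_k)}\le\frac{3\cdot2^k(\lambda+a)}{\gamma_0}<\beta(1-\delta)2^k\log\frac1\rho\le\beta\log\frac1{|x_k|}.$$

Thus $x_k\in\Omega$ and $x_0\in V_{k+1}$. The required smallness of $\rho$ does not depend on $k$, so the induction is complete.

Finally, sum (3.8) over the shells of outer radii $\rho,\rho/2,\rho/4,\dots$. This gives the assertion with $\gamma=\alpha/2$. □

**Theorem 3.6.** *Let $n\ge2$ and let $A$ be a real $n\times n$ matrix of rank $n-1$ or $0$. For Lebesgue almost every pair $(A_2,A_3)$ of symmetric bilinear and trilinear maps with values in $\mathbb R^n$, the conclusion of Theorem 3.5 holds for every $C^4$ map $F$ with*

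$$F(x^*)=0,\qquad F'(x^*)=A,\qquad F''(x^*)=A_2,\qquad F'''(x^*)=A_3.$$

*In particular, Algorithm 1.2 converges to $x^*$ with R-order exactly two from a set of density one at $x^*$.*

*Proof.* The reduction to (2.1) is linear and depends only on $A$. If $m=n-1$, almost every $B$ is regular, and for fixed $B$ the further reduction to (3.3) acts on $(Q,C)$ as a linear isomorphism. If $m=0$, almost every $C$ is nonzero. By Lemmas 3.2 and 3.3 and Fubini's theorem, (3.1) holds for almost every $(A_2,A_3)$. Theorem 3.5 applies. □

**Remark 3.1.** If a residual is allowed, as in [7], it can be used to freeze the direction, in the spirit of the shortened step of [10]. Let $x^*=0$ be a regular singularity of any rank. In the equation $F'(\hat x_k)(x_{k+1}-x_k)=-F(x_k)+r_k$, with $\hat x_k=N(x_k)$, take

$$r_k=\eta_kF(x_k),\qquad \eta_k=\rho_k\log(1/\rho_k),\qquad \rho_k=|T(x_k)-x_k|.$$

Then $x_{k+1}=\eta_kx_k+(1-\eta_k)T(x_k)$. Put $l_k=\log(1/|x_k|)$. While the directions stay in a compact admissible set, Lemma 2.1 gives $\eta_k\sim|x_k|l_k$ and $x_{k+1}=\eta_k\big(x_k+O(|x_k|/l_k)\big)$. So $l_{k+1}\ge\frac32l_k$, and the total change of direction is $O(1/l_0)$. For every admissible direction and every sufficiently small $x_0$ in that direction, we conclude that $x_k\to0$ and $|x_{k+1}|\sim|x_k|^2l_k$.

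## 4. Examples

The first example shows why we used volumes in place of invariant cones. The second shows that "almost every" cannot be replaced by "every" in Theorem 3.6, even among regular singularities.

**Example 1.** Let

$$F(u,v)=\big(u-u^2,\ (1+2u)(v^2-u^2)\big).$$

By (3.4),

$$\Psi(u,v)=\Big(u^2,\ \frac{u(v^2-u^2)}{2v}\Big).$$

If $v/u=\cot\vartheta$, then $\Psi_2/\Psi_1=\cot2\vartheta$. So $\Psi$ doubles the angle modulo $\pi$, and every open cone contains vectors that reach an inadmissible direction under iteration of $\Psi$.

On the other hand, $d\mu=d\vartheta\,d\log|x|$, and hence $J=4$. The function $e^{\varepsilon h}$ is integrable on $S$ for small $\varepsilon$. Thus (3.1) holds, and Theorem 3.5 gives R-order two from a set of density one.

**Example 2.** Suppose that the components of $F$ are polynomials of degree at most two, as for the discretized Burgers equation in [7]. We show that (1.2) then produces the doubled steps along a single Newton sequence. The accelerating effect of a doubled Newton step for such equations is known; see Guo and Lancaster [6] and Izmailov and Uskov [8]. We need a two-sided estimate and include its proof.

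**Theorem 4.1.** *Let $F$ be a polynomial map of degree at most two.*

(i) *As long as Algorithm 1.2 is defined, $x_{k+1}=2N(\hat x_k)-\hat x_k$ and $\hat x_{k+1}=N(\hat x_k)$.*

(ii) *Let $F=(u+Q(x),\ v^2+b(u))$ with $v\in\mathbb R$, and suppose that the linear map $Hu=Q((0,1),(u,0))$ is invertible. Let $x_0$ be sufficiently small, with direction in a fixed compact set of admissible unit vectors. If all iterates are defined, then*

$$\log|x_k|=-\tfrac12k^2\log2+O(k).$$

*Proof.* (i) Let $q$ be the quadratic part of $F$. Put $\hat x=N(x)$ and $s=\hat x-x$. Then $F(\hat x)=q(s)$, and so

$$F(x)=F(\hat x)-F'(\hat x)s+q(s)=2F(\hat x)-F'(\hat x)s.$$

Hence $T(x)=\hat x+2g$, where $g=N(\hat x)-\hat x$. Furthermore,

$$F(\hat x+2g)=F'(\hat x)g+4q(g)=F'(\hat x+2g)g.$$

Therefore $N(T(x))=\hat x+g=N(\hat x)$.

(ii) Let $z=(u,v)$ with $|u|\le|v|^{3/2}$ and $v\ne0$ small. Put $y=(y_1,y_2)=2N(z)-z$. Then $F'(z)y=-(u,0)$, that is,

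$$y_1+2Q(z,y)=-u,\qquad b'(u)y_1+2vy_2=0.$$

These equations give $y=-(u,0)+O(|v|^{1/2}|u|)$. The components of $N(z)=(z+y)/2$ are therefore

$$-Q(z,y)=vHu+O(|v|^{3/2}|u|)\qquad\text{and}\qquad v/2+O(v^2).$$

Thus $N$ maps the region $|u|\le|v|^{3/2}$, with $v\ne0$ small, into itself. By Lemma 2.1 this region contains $\hat x_0$. Write $\hat x_k=(u_k,v_k)$. Part (i) now gives, up to factors bounded above and below,

$$|v_k|\asymp2^{-k}|v_0|,\qquad |u_{k+1}|\asymp|v_k||u_k|,\qquad |x_{k+1}|\asymp|u_k|.$$

We have $u_0\ne0$, since otherwise $x_1=0$ and $\hat x_1$ would be undefined. Taking logarithms and summing proves the assertion. □

For instance, take $F(u,v)=(u+2uv,\ v^2-u^2)$, for which $H=1$. This system also has the nonsingular solution $(\frac12,-\frac12)$, at which all steps are defined. So the starting points for which some step is undefined lie in a countable union of proper algebraic sets. By Theorem 4.1, the iterates converge to the origin with R-order one from a set of density one there.

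## 5. Concluding remarks

The second Jacobian in (1.2) does not raise the order at a nonsingular solution. At almost every singular solution of corank one or rank zero, it raises the R-order from one to two on a set of starting points of density one. The iteration needs no information on which of these cases occurs.

The results assume exact arithmetic, and we do not claim Q-quadratic convergence. Lemma 2.1 and Remark 3.1 hold at regular singularities of every rank. For the unchanged scheme (1.2), the analogue of Theorem 3.6 for the ranks $1\le m\le n-2$ remains open.

## References

1. M. Dallas and S. Pollock, *Newton-Anderson at singular points*, arXiv:2207.12334.
2. D.W. Decker, H.B. Keller and C.T. Kelley, *Convergence rates for Newton's method at singular points*, SIAM J. Numer. Anal., **20** (1983), 296-314.
3. C. Favre and M. Jonsson, *Brolin's theorem for curves in two complex dimensions*, Ann. Inst. Fourier, **53** (2003), 1461-1501.
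4. A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., **35** (1980), 95-111.
5. A. Griewank, *On solving nonlinear equations with simple singularities or nearly singular solutions*, SIAM Rev., **27** (1985), 537-563.
6. C.-H. Guo and P. Lancaster, *Analysis and modification of Newton's method for algebraic Riccati equations*, Math. Comp., **67** (1998), 1089-1105.
7. P. Huang and A. Abduwali, *A modified inexact Newton method*, J. Appl. Math. & Informatics, **33** (2015), 127-143.
8. A.F. Izmailov and E.I. Uskov, *Accelerating convergence of Newton-type methods to singular solutions of nonlinear equations*, Russian Universities Reports. Mathematics, **29** (2024), no. 148, 401-424.
9. C.T. Kelley, *A Shamanskiĭ-like acceleration scheme for nonlinear equations at singular roots*, Math. Comp., **47** (1986), 609-623.
10. C.T. Kelley and R. Suresh, *A new acceleration method for Newton's method at singular points*, SIAM J. Numer. Anal., **20** (1983), 1001-1009.
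11. K. Lee, N. Li and L. Zhi, *Two-step Newton's method for deflation-one singular zeros of analytic systems*, arXiv:2305.10803.
12. A. Leykin, J. Verschelde and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., **359** (2006), 111-122.
13. G.W. Reddien, *On Newton's method for singular problems*, SIAM J. Numer. Anal., **15** (1978), 993-996.
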